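\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\defeq}{\vcentcolon=}
\newcommand{\inv}{^{-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Ext}{\textsc{Extend}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rk}{rank}

\title{Learning DFAs from Confidence Oracles with Nearly Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}
This report concerns the compression of a \textit{confidence oracle} into a
deterministic finite automaton (DFA), a problem posed by Wu~\cite{wu}. The
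oracle attaches a label and a weight to every string, and a DFA pays the weight
of each string that it mislabels. Suppose that a string $x\in\Sigma^*$ has
weight proportional to $(\lambda|\Sigma|)^{-|x|}$, and that $n$ states suffice
for error $\eta$. Wu's main result is a polynomial-time algorithm that uses at
most $n$ states and has error $(\lambda|\Sigma|)^{O(|\Sigma|n^2)}\eta$. We
replace this exponential factor by the following ones. Here $\lambda$, $\Sigma$
and $\varepsilon>0$ are fixed, and every running time is polynomial in $n$ and
$1/\eta$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & States & Error divided by $\eta$\\
\hline
Wu~\cite[Proposition 1]{wu} & $n$ & $2^{O(n^2)}$\\
Proposition~\ref{prop:proper} & $n$ & $O(\min\{n\log 2n,\ \log(1/\eta)\})$\\
Corollary~\ref{cor}(a) & $n^{1+o(1)}\,2^{O((\log\log(1/\eta))^2)}$
  & $O((\log\log(1/\eta))^7)$\\
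Corollary~\ref{cor}(b) & $\mathrm{poly}(n)$
  & $O(\min\{n,\ \log(1/\eta)\}^{\varepsilon})$\\
\hline
\end{tabular}
\end{center}

The last two rows come from Proposition~\ref{prop:main}, our main result. We
also show that, for unrestricted alphabets and under the Small-Set Expansion
Hypothesis, the factor $\log(1/\eta)$ is optimal when no extra states are
allowed (Proposition~\ref{prop:hard}). A modest number of extra states thus
reduces the best possible factor exponentially.

\subsection{Motivation}
One extracts a DFA from a neural network or a simulator in order to inspect or
verify it in place of the original. This is useful only if the two are close,
and a bound of $2^{O(n^2)}\eta$ says nothing unless the original was almost
exactly regular to begin with.

There is also a more basic question. Whenever an automaton merges two slightly
different histories it makes a small error, and it may do so at every letter.
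The natural analysis adds these errors along the input, whose relevant length is
about $\log(1/\eta)$. The optimal automaton suffers no such accumulation. We
would like to know whether an efficient algorithm can avoid it too.

\subsection{Notation}
We identify a DFA with its language, and a language with its $\pm1$ indicator.
The number of states of $A$ is $|A|$, and $\epsilon$ is the empty string. For a
function $h$ on strings, its \textit{derivative} by $u$ is
$(u\inv h)(y)\defeq h(uy)$. For an event $\EE$ we write $\E[X;\EE]$ for
$\E[X\one_\EE]$.

\subsection{Problem Statement}
Let $\lambda>1$ and $0<\eta\leq 1/10$ be rational, and put
\begin{equation*}
  H\defeq\frac{\lambda}{\lambda-1},\qquad
  \pi(x)\defeq\frac{(\lambda|\Sigma|)^{-|x|}}{H},\qquad
  m\defeq\lceil H\ln(1/\eta)\rceil .
\end{equation*}
Then $\pi$ is a probability distribution on $\Sigma^*$, and the strings of
length at least $m$ have mass $\lambda^{-m}\leq\eta$. We may query
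$Q(x)=\pi(x)L(x)$, where $L$ is a completely arbitrary language. Define
\begin{equation*}
  d(L_1,L_2)\defeq\pi\{x\mid L_1(x)\neq L_2(x)\}.
\end{equation*}
The \textit{error} of $A$ is $d(A,L)$. Dividing the weights by $H$, as we have
done, does not affect ratios of errors. Throughout, $A^*$ is a smallest DFA of
error at most $\eta$, and $n\defeq|A^*|$. The algorithm receives $\eta$ but not
$n$. We suppress polynomial factors in the encoding lengths of $\lambda$ and
$\eta$.

\subsection{Interpretation as a clustering problem}
The formula $\Delta(u,u')\defeq d(u\inv L,u'^{-1}L)$ defines a pseudometric on
strings. For a finite set $S\subseteq\Sigma^*$, let
\begin{equation*}
  \cost(S)\defeq\E_{u\sim\pi}\min_{s\in S}\Delta(u,s).
\end{equation*}
Strings that reach the same state of $A^*$ are close on average, so some $n$
strings have small cost. An arbitrary clustering, however, need not be
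compatible with appending letters. Both of our algorithms are ways of dealing
with this.

\subsection{Related Work}
The closest work is Wu's~\cite{wu}, and we know of no later improvement to its
bound. That report asks whether size can be traded for error, whether the
problem is hard to approximate, and whether $\mathrm{poly}(n)$ states and error
$O(\eta)$ can be achieved efficiently. We address the first two questions. On
the third we come within a small but unbounded factor.

Angluin's algorithm~\cite{angluin} requires correct answers. Ron and
Rubinfeld~\cite{ron} tolerate independent persistent errors, and Chen et
al.~\cite{chen} also treat a probabilistic teacher. Our errors may be placed
adversarially. Balle et al.~\cite{balle} study approximate minimization in which
the output is a weighted automaton. Gopalan, Klivans and
Meka~\cite[Section 6]{gkm} learn a branching program when all derivatives of a
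given length lie near a few representatives, with error accumulating over the
layers. Our first algorithm is an average-case, discounted version of that idea,
analyzed in the style of state aggregation for Markov decision
processes~\cite{vanroy}.

Our second algorithm borrows the recursive greedy scheme that Charikar et
al.~\cite{charikar} used for directed Steiner trees, and the approximation of a
centroid by a small sample from Inaba et al.~\cite{inaba}. The lower bound
starts from a theorem of Raghavendra, Steurer and Tulsiani~\cite{rst} and uses
truncated random walks as in Spielman and Teng~\cite{st}.

\section{$k$-Median Algorithm}
\label{sec:median}
We first choose all of the states by clustering, and then choose all of the
transitions at once. Let $S\subseteq\Sigma^*$ be a set of states, where $s$
accepts if $s\in L$. Given a start state $s_0$ and a transition function, let
$s_0,s_1,\ldots$ be the run on uniformly random letters
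$\sigma_1,\sigma_2,\ldots$. The \textit{charge} of this DFA is
\begin{equation*}
  \Delta(\epsilon,s_0)+\sum_{t\geq1}\lambda^{-t}\,\E\,\Delta(s_{t-1}\sigma_t,s_t).
\end{equation*}
Minimizing the charge is a discounted Markov decision problem on
$S\times\Sigma$, whose actions are the possible next states. Linear programming
finds an optimal stationary deterministic policy, and such a policy is a
transition function. The algorithm tries $k=1,2,\ldots$ as follows.

\begin{itemize}
\item Draw from $\pi$ a pool $W$ of candidate states, a sample of prefixes with
  which to estimate $\cost$, and a sample of suffixes with which to estimate
  $\Delta$.
\item Run the $6$-approximation for metric $k$-median~\cite{jv} on the
  estimates, obtaining $S\subseteq W$ with $|S|\leq k$.
\item If the estimated cost of $S$ is at most $6\eta(8+3\ln(1/\eta))$, output
  the DFA on $S$ of least estimated charge.
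\end{itemize}

Before this loop we test, in increasing order of $k$, all DFAs whose size $k$
satisfies $(2k)^{k|\Sigma|}\leq1/\eta$. If one has estimated error at most
$2\eta$, we output the first such DFA instead.

\begin{prop}
  \label{prop:proper}
  With probability at least $1-\delta$, the algorithm halts in time polynomial
  in $n$, $|\Sigma|$, $H$, $1/\eta$ and $\log(1/\delta)$, and its output
  satisfies $|\hat A|\leq n$ and
  \begin{equation*}
    d(\hat A,L)\leq O\big(H\min\{\log(1/\eta),\ |\Sigma|n\log 2n\}\big)\,\eta .
  \end{equation*}
\end{prop}
\begin{proof}
See Appendix~\ref{app:proper}.
\end{proof}

\section{Recursive Greedy Algorithm}
\label{sec:greedy}
Proposition~\ref{prop:proper} loses about $\eta$ at each of $m$ positions. To do
better, we use the fact that in squared Euclidean distance the losses of $A^*$
over disjoint time intervals add up to $O(\eta)$. If we guess the average
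derivative at a state of $A^*$, then over the next short interval we need only
pay for what $A^*$ loses in that interval. We apply this recursively. Solving
the subproblems separately would multiply the size by $n$ at every level, so we
make them compete to improve one shared automaton.

\subsection{Layered families}
Let $\Gamma\defeq\Sigma\cup\{\$\}$, with probabilities $p(\$)=1/H$ and
$p(\sigma)=1/(\lambda|\Sigma|)$ for $\sigma\in\Sigma$. Extend $p$ to strings
multiplicatively. For $x\in\Gamma^m$, let $f(x)$ be the label under $L$ of the
string before the first $\$$, or $-1$ if there is no $\$$. Each $u\in\Sigma^*$
with $|u|<m$ occurs as that string with probability $\pi(u)$.

Let $\HH_t$ be the space of real functions on $\Gamma^{m-t}$, with
$\|h\|^2\defeq\sum_y p(y)h(y)^2$. Let $I_t\subseteq\HH_t$ consist of the
functions with values in $[-1,1]$.

\begin{definition}
  A \textbf{family} $M$ is a sequence of finite nonempty sets
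  $M_t\subseteq I_t$, $0\leq t\leq m$, such that $M_m=\{-1,1\}$ and
  $\sigma\inv w\in\conv M_{t+1}$ whenever $t<m$, $w\in M_t$ and
  $\sigma\in\Gamma$. For $h\in\HH_t$, define
  \begin{equation*}
    \Phi_M(h)\defeq\dist(h,\conv M_t)^2-\dist(h,I_t)^2,\qquad
    \Psi_M(h)\defeq\eta+\sum_{|u|<m-t}p(u)\,\Phi_M(u\inv h).
  \end{equation*}
\end{definition}

A family is a layered probabilistic automaton in which each state is named by
its expected output. Note that $\Phi_M\geq0$, and that adding elements to $M$
can only decrease $\Phi_M$. Our aim is to make $\Phi_M(2f)$ small. The factor
$2$ makes this quadratic objective control the probability of error, since for
$w\in I_0$,
\begin{equation}
  \label{eq:two}
  \|2f-w\|^2-\dist(2f,I_0)^2=\E\big[\,2|f-w|+|f-w|^2\,\big].
\end{equation}

\subsection{The recursion}
Choose an integer $b$ with $\log_2m\leq b\leq m$, and suppose for now that $n$
is known. Set
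\begin{equation*}
  \begin{aligned}
  &J\defeq\lceil\log_bm\rceil, && r\defeq2Jb^2, && N_0\defeq(n+2)m,\\
  &\beta\defeq\lceil(N_0b^{J+1})^{1/b}\rceil,\quad
  && \zeta\defeq\big(3rb(3b^2)^Jm^2\big)\inv,\quad
  && \Lambda\defeq4mb^2\beta/\zeta .
  \end{aligned}
\end{equation*}
Level $j$ handles intervals of length $\ell_j$, where
$\ell_j\defeq\lceil m/(rb^{J-j})\rceil$ for $0\leq j\leq J$ and
$\ell_{J+1}\defeq m$. Let $(B_j,r_j)\defeq(b,r)$ for $1\leq j\leq J$, and
$(B_{J+1},r_{J+1})\defeq(r,1)$. Then $\ell_0=1$ and $\ell_j\leq B_j\ell_{j-1}$.

The procedure $\Ext_j(M,a,h,N)$ takes a family $M$, a time $a<m$, a function
$h\in\HH_a$ and an integer budget $N\geq1$. It returns a family containing $M$.

\begin{itemize}
\item If $j=0$, project each $\sigma\inv h$ onto $\conv M_{a+1}$, and add to
  $M_a$ the function $w$ that has these projections as its derivatives. We allow
  rounding of the convex weights that increases $\|h-w\|^2$ by at most
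  $\zeta\eta$.
\item If $j\geq1$, call $(t,h',N')$ a \textit{candidate} if
  $a\leq t<\min\{a+\ell_j,m\}$, the function $h'$ is an average of $r_j$
  derivatives $u\inv h$ with $|u|=t-a$ (repetitions allowed), and
  $1\leq N'\leq\min\{bN,|\Gamma|^{\ell_{j-1}}\}$.
\item In one \textit{round}, compute $M'=\Ext_{j-1}(M,t,h',N')$ separately for
  every candidate. Replace $M$ by the result that maximizes
  $(\Psi_M(h)-\Psi_{M'}(h))/N'$.
\item Perform rounds until the chosen values $N'$ sum to at least $\Lambda N$.
\end{itemize}

The algorithm unrolls the DFA of Proposition~\ref{prop:proper} into a family
$M^0$, runs $\Ext_{J+1}(M^0,0,2f,N_0)$, and derandomizes the result.

\begin{prop}
  \label{prop:main}
  Let $b$ be an integer with $\log_2m\leq b\leq m$, and let
  $J=\lceil\log_bm\rceil$. With probability at least $1-\delta$, and in time
  polynomial in $(|\Sigma|+1)^m$ and $\log(1/\delta)$, we can find a DFA with
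  \begin{equation*}
    |\hat A|\leq n^{1+(J+1)/b}\,m^{O(J)}\qquad\text{and}\qquad
    d(\hat A,L)\leq O(J^2b^5)\,\eta .
  \end{equation*}
  The implied constants are absolute.
\end{prop}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{cor}
  \label{cor}
  Fix $\lambda$, $\Sigma$ and $0<\varepsilon<1$. In randomized time
  $\mathrm{poly}(1/\eta)$ we can find a DFA with either of the following
  guarantees:
  \begin{itemize}
  \item[(a)] $n^{1+o(1)}2^{O((\log\log(1/\eta))^2)}$ states and error
    $O((\log\log(1/\eta))^7)\,\eta$, where $o(1)$ refers to $\eta\to0$;
  \item[(b)] $\mathrm{poly}(n)$ states and error
    $O(\min\{n,\log(1/\eta)\}^\varepsilon)\,\eta$.
  \end{itemize}
\end{cor}
\begin{proof}
  Here $m=\Theta(\log(1/\eta))$. For (a), take $b=\lceil\log_2m\rceil$. For (b),
  first run the exhaustive test of Section~\ref{sec:median}. As shown in
  Appendix~\ref{app:proper}, either it gives at most $n$ states and error at
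  most $3\eta$, or $m=O(n\log2n)$. In the latter case take
  $b=\lceil\max\{m^{\varepsilon/10},\log_2m\}\rceil$. Then $J=O(1)$ and
  $J^2b^5=O(m^{\varepsilon/2})$.
\end{proof}

For example, if $1/\eta$ is at most quasipolynomial in $n$, then (a) gives
$n^{1+o(1)}$ states and error $O((\log\log n)^7)\,\eta$.

\section{Hardness without Extra States}
The Small-Set Expansion Hypothesis of Raghavendra and Steurer~\cite{rs} is an
unproved hardness assumption about graph partitioning. We state the form that we
use in Appendix~\ref{app:hard}.

\begin{prop}
  \label{prop:hard}
  Fix $\lambda$ and assume the Small-Set Expansion Hypothesis. There is $c>0$
  such that, for arbitrarily small constants $\eta$, the following is
  $\mathsf{NP}$-hard. Given an alphabet $\Sigma$, a DFA for $L$ and an integer
  $k$, distinguish the case that some DFA with at most $k$ states has error at
  most $\eta$ from the case that all of them have error at least
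  $c\,\eta\ln(1/\eta)$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

The alphabet grows with the instance here. Both of our algorithms run in
polynomial time in this regime, since $m$ is constant. Hence, under the
hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the dependence on $\eta$
in Proposition~\ref{prop:proper} is optimal up to a constant, and
Proposition~\ref{prop:main} cannot do without extra states.

\section{Conclusion}
For geometric confidences, the exponential loss in~\cite{wu} can be reduced to
$O(\log(1/\eta))$ at no cost in size, and to a power of $\log\log(1/\eta)$ at a
small cost in size. We have not reached a constant factor with
$\mathrm{poly}(n)$ states, because every level of our recursion contributes to
the error. It also remains open whether Proposition~\ref{prop:hard} holds for a
fixed alphabet. Finally, the exponent in the running time of
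Proposition~\ref{prop:main} depends on $\lambda$ and $\Sigma$, and it would be
useful to remove this dependence.

\appendix
\section{Proof of Proposition~\ref{prop:proper}}
\label{app:proper}
We show first that a cheap clustering exists, and then that any cheap clustering
supports a good DFA.

\begin{lemma}
  \label{lem:pool}
  With probability at least $1-\delta$, a sample of
  $\lceil(2n/\eta)\ln(n/\delta)\rceil$ strings from $\pi$ contains a set $S$
  with $|S|\leq n$ and $\cost(S)\leq\eta(7+3\ln(1/\eta))$.
\end{lemma}
\begin{proof}
  Let $e(u)\defeq d(u\inv L,u\inv A^*)$. Since $\pi(u)\pi(y)=\pi(uy)/H$,
  \begin{equation*}
    \E_{u\sim\pi}\,e(u)
    =\frac1H\sum_{t\geq0}\pi\{x\mid |x|\geq t,\ L(x)\neq A^*(x)\}
    \leq\frac{m\eta+H\lambda^{-m}}{H}\leq\eta(2+\ln(1/\eta)).
  \end{equation*}
  Group strings by the state of $A^*$ that they reach. By Markov's inequality,
  at least half the mass of each group has $e$ at most twice the group's mean.
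  With probability at least $1-\delta$, the sample contains such a string for
  every group of mass at least $\eta/n$. Let $S$ consist of one from each of
  these groups. Within a group, $\Delta(u,s)\leq e(u)+e(s)$. The other groups
  have total mass at most $\eta$, so $\cost(S)\leq3\,\E e+\eta$.
\end{proof}

\begin{lemma}
  \label{lem:charge}
  The error of a DFA on $S$ is at most its charge, and the least charge is at
  most $2H\cost(S)$.
\end{lemma}
\begin{proof}
  For any two languages, with $\sigma$ uniform in $\Sigma$,
  \begin{equation}
    \label{eq:split}
    d(L_1,L_2)=H\inv\one\{L_1(\epsilon)\neq L_2(\epsilon)\}
      +\lambda\inv\E_\sigma\, d(\sigma\inv L_1,\sigma\inv L_2).
  \end{equation}
  Let $e(s)$ now be the distance between $s\inv L$ and the language accepted
  from state $s$. These agree on $\epsilon$. If $s_\sigma$ is the
  $\sigma$-successor of $s$, then \eqref{eq:split} gives
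  $e(s)\leq\lambda\inv\E_\sigma[\Delta(s\sigma,s_\sigma)+e(s_\sigma)]$. The
  error is at most $\Delta(\epsilon,s_0)+e(s_0)$, and iterating proves the first
  claim.

  The least charge is $V(\epsilon)$, where $V$ is the bounded solution of the
  Bellman equation
  \begin{equation*}
    V(u)=\min_{s\in S}\big\{\Delta(u,s)+\lambda\inv\E_\sigma V(s\sigma)\big\}.
  \end{equation*}
  This formula shows that $V$ is $1$-Lipschitz for $\Delta$. Also,
  $\lambda\inv\E_\sigma\Delta(u\sigma,s\sigma)\leq\Delta(u,s)$ by
  \eqref{eq:split}. Therefore
  $V(u)\leq2\min_{s\in S}\Delta(u,s)+\lambda\inv\E_\sigma V(u\sigma)$.
  Iterating from $u=\epsilon$ gives $V(\epsilon)\leq2H\cost(S)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
  In iteration $k$, put $\delta_k=\delta/2^{k+2}$ and take
  $|W|=\lceil(2k/\eta)\ln(k/\delta_k)\rceil$. We need estimates within $\eta$
  for the costs of the at most $|W|^k$ possible sets $S$, and for $\Delta$ on
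  $W\cup W\Sigma\cup\{\epsilon\}$. By Hoeffding's inequality and a union bound,
  polynomially many samples achieve this with probability $1-\delta_k$. The
  estimate of $\Delta$ is itself a pseudometric, because one sample of suffixes
  is used for all pairs.

  By Lemma~\ref{lem:pool}, the loop stops at some $k\leq n$. When it stops,
  $\cost(S)=O(\eta\log(1/\eta))$. Every estimated charge is within $H\eta$ of
  the true one, so Lemma~\ref{lem:charge} bounds the error by
  $2H(\cost(S)+\eta)=O(H\eta\log(1/\eta))$.

  In the preliminary test, there are at most $(2k)^{k|\Sigma|}$ DFAs of size $k$
  with a fixed start state. We estimate all of their errors within $\eta$, with
  failure probability $\delta/2$. If the test outputs a DFA, then that DFA has
  at most $n$ states and error at most $3\eta$. Otherwise $A^*$ was too large to
  be tested, and so $\ln(1/\eta)<|\Sigma|n\ln2n$.
\end{proof}

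\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}
The first lemma says that an improvement at one point is also an improvement at
nearby points. It applies to $\Phi_M$, and to $\Phi_M-\Phi_{M'}$ whenever $M'$
contains $M$.

\begin{lemma}
  \label{lem:gain}
  Let $K\subseteq K'$ be nonempty compact convex sets in a Euclidean space, and
  let $\gamma(h)\defeq\dist(h,K)^2-\dist(h,K')^2$. Then:
  \begin{itemize}
  \item[(i)] $\gamma(h)\leq2\gamma(h')+2\|h-h'\|^2$ for all $h,h'$;
  \item[(ii)] $|\E\gamma(X)-\gamma(\E X)|\leq\E\|X-\E X\|^2$ for every finitely
    supported random vector $X$.
  \end{itemize}
\end{lemma}
\begin{proof}
  Let $w,w'$ be the projections of $h'$ onto $K,K'$. The function
  $\dist(\cdot,K)^2$ is convex, has gradient $2(h'-w)$ at $h'$, and is at most
  $\|\cdot-w\|^2$. Hence
  \begin{equation*}
    0\leq\dist(h,K)^2-\dist(h',K)^2-2\langle h'-w,h-h'\rangle\leq\|h-h'\|^2.
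  \end{equation*}
  Subtracting the same statement for $K'$ gives
  \begin{equation*}
    |\gamma(h)-\gamma(h')-2\langle w'-w,h-h'\rangle|\leq\|h-h'\|^2 .
  \end{equation*}
  Taking $h=X$ and $h'=\E X$ proves (ii). Since $w\in K'$, we have
  $\langle h'-w',w-w'\rangle\leq0$, and thus $\|w-w'\|^2\leq\gamma(h')$. So
  $\gamma(h)\leq(\sqrt{\gamma(h')}+\|h-h'\|)^2$, which implies (i).
\end{proof}

We next describe the objects with which $\Ext$ competes. A \textit{program} is a
finite deterministic transition graph over $\Gamma$ in which every state has a
time, at most $m$. Every state is reachable from a root, which has time $a$. A
state at time $t$ either is a sink or has one successor at time $t+1$ for each
letter. The \textit{depth} is the length of the longest path. Independent
letters drawn from $p$ determine a random path from the root to a sink.

A \textit{cut} is a set of states that meets every root-to-sink path exactly
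once. Whether a state lies before or after a cut does not depend on the path,
since otherwise we could splice two paths into one that meets the cut twice.
Write $C\leq D$ if every path meets $C$ no later than $D$. In that case, let
$R(C,D)$ be the set of states at or after $C$ and strictly before $D$.

Fix $h\in\HH_a$. The \textit{center} $c_s$ of a state $s$ is the $p$-weighted
mean of $u\inv h$ over the strings $u$ that lead to $s$. Let $s_C$ be the state
at which the random path meets $C$, and let $c_C\defeq c_{s_C}$. Let $\Pi_C$ be
the orthogonal projection on $\HH_a$ given by conditioning on $s_C$ and the
letters still unread there. Thus $(\Pi_Ch)(uy)=c_s(y)$ when $u$ leads to
$s\in C$. Define
\begin{equation*}
  v(C)\defeq\|h-\Pi_Ch\|^2 .
\end{equation*}
If $C\leq D$, then the state and unread letters at $C$ determine those at $D$.
The projections are therefore nested, and
\begin{equation}
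  \label{eq:pyth}
  v(D)-v(C)=\|\Pi_Ch-\Pi_Dh\|^2 .
\end{equation}

\begin{definition}
  Level $j$ is \textbf{$(\rho,\kappa,z)$-good} if the following holds whenever
  $M'=\Ext_j(M,a,h,N)$ and $N\leq N_0b^{J+1-j}$. For every program of depth at
  most $\ell_j$ rooted at time $a$, and all cuts $C\leq D$ with
  $|R(C,D)|\leq N$,
  \begin{equation}
    \label{eq:good}
    \E\big[\Phi_{M'}(c_C)-\Phi_M(c_D);\ s_C\notin D\big]
    \leq\rho\,(v(D)-v(C))+\kappa\,v(D)+z\,\Psi_M(h).
  \end{equation}
\end{definition}

We keep $\rho$ and $\kappa$ separate because $\rho$ will grow with $j$ while
$\kappa$ stays fixed below the top level. This prevents the losses from
multiplying across levels.

\begin{lemma}
  \label{lem:base}
  Level $0$ is $(0,1,\zeta)$-good.
\end{lemma}
\begin{proof}
  The left side of \eqref{eq:good} is zero unless $C$ is the root and $D$ is the
  set of its successors. In that case,
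  \begin{equation*}
    \Phi_{M'}(h)\leq\E_{\sigma\sim p}\Phi_M(\sigma\inv h)+\zeta\eta
    \leq\E\,\Phi_M(c_D)+v(D)+\zeta\,\Psi_M(h),
  \end{equation*}
  where the second step applies Lemma~\ref{lem:gain}(ii) conditionally on $s_D$.
\end{proof}

\begin{lemma}
  \label{lem:step}
  Let $1\leq j\leq J+1$. If level $j-1$ is $(\rho,\kappa,z)$-good with
  $\rho,\kappa\geq0$ and $\zeta\leq z\leq1/m$, then level $j$ is good with
  parameters
  \begin{equation*}
    \Big(\rho+b\kappa,\quad(\rho+b\kappa)\frac{B_j}{r_j}+21bB_j,\quad3bB_jz\Big).
  \end{equation*}
\end{lemma}
\begin{proof}
  Fix a call, a program $A$ and cuts $C\leq D$ as in the definition. Write
  $v\defeq v(D)$ and $\Psi\defeq\Psi_M(h)$, where $M$ is the input family.

  If $u$ leads to a state $s=s(u)$ at or before $D$, then $u\inv\Pi_Dh$ depends
  only on $s$. Call it $e_s$. For every prefix-free set $X$ of such strings,
  \begin{equation}
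    \label{eq:ref}
    \sum_{u\in X}p(u)\,\|u\inv h-e_{s(u)}\|^2\leq\|h-\Pi_Dh\|^2=v .
  \end{equation}

  \medskip\noindent\textit{Step 1: a round with little progress.}
  Let $\theta$ be the smallest winning ratio over all rounds, and let
  $\tilde M$ be the family at the start of that round. The potential is
  nonnegative and falls by at least $\theta\Lambda N$ in total, so
  \begin{equation}
    \label{eq:theta}
    \theta\leq\Psi/(\Lambda N).
  \end{equation}
  Put $\Phi\defeq\Phi_{\tilde M}$. We have $\Phi_{M'}\leq\Phi\leq\Phi_M$, and
  $c_C=c_D$ when $s_C\in D$. It therefore suffices to bound
  $\E\Phi(c_C)-\E\Phi(c_D)$.

  For $0\leq i\leq B_j$, let $t_i\defeq a+i\ell_{j-1}$. Let $C_i$ consist of the
  states of $C$ with time at least $t_i$, the states of $R(C,D)$ with time
  $t_i$, and the states of $D$ with time at most $t_i$. A path meets $C_i$
  exactly once, at the median of $t_i$ and the times at which it meets $C$ and
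  $D$. Thus $C=C_0\leq\cdots\leq C_{B_j}=D$ are cuts. The sets
  $R_i\defeq R(C_{i-1},C_i)$ partition $R(C,D)$, and the times in $R_i$ lie in
  $[t_{i-1},t_i)$. We fix $i\geq1$ until Step 5.

  \medskip\noindent\textit{Step 2: subproblems.}
  Call $G\defeq s_{C_{i-1}}$ the \textit{guide} of the random path. For
  $g\in C_{i-1}$ and a state $s\in R_i$ reachable from $g$, let
  \begin{equation*}
    q_g(s)\defeq\Pr[G=g\mid\text{the path visits }s],\qquad
    \rk_g(s)\defeq\min\{b-1,\ \lfloor\log_\beta(1/q_g(s))\rfloor\}.
  \end{equation*}
  For $s\in C_i$, let $\rk_g(s)\defeq b$. The \textit{phase} of a path from $g$
  is the largest rank it has seen so far.

  Let $A_g$ be the program that follows $A$ from $g$ until $C_i$ and has states
  $(s,k^-,k^+)$. Here $s$ is the state of $A$, $k^+$ is the current phase, and
  $k^-$ is the phase one step earlier, or $-1$ at the root. Its depth is at most
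  $\ell_{j-1}$. For $0\leq k\leq b$, the states with $k^-<k\leq k^+$ form a cut
  $P_k$. The cut $P_0$ is the root, and $P_b$ is the set of sinks. The set
  $R_{g,k}\defeq R(P_k,P_{k+1})$ consists of the states with $k^+=k$.

  Each $s\in R_i$ has at most $b$ copies in $R_{g,k}$. Moreover, $s$ occurs in
  $R_{g,k}$ for at most $\beta^{k+1}$ guides $g$. For $k<b-1$, this is because
  occurring requires $q_g(s)>\beta^{-k-1}$. For $k=b-1$, it is because every
  such guide lies in $R_i$, and $|R_i|\leq N\leq\beta^b$. Hence
  \begin{equation}
    \label{eq:size}
    |R_{g,k}|\leq\min\{bN,|\Gamma|^{\ell_{j-1}}\},\qquad
    \sum_g|R_{g,k}|\leq b\beta^{k+1}|R_i| .
  \end{equation}

  For each $g$, draw $r_j$ independent strings $u$ from $p$ conditioned on
  leading to $g$, and let $h_g$ be the average of the derivatives $u\inv h$.
  These draws are independent of the random path, and $\E h_g=c_g$. Let $v_g$
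  denote the function $v(\cdot)$ for $A_g$ and $h_g$.

  If $R_{g,k}\neq\emptyset$, then the time of $g$, the function $h_g$ and the
  budget $|R_{g,k}|$ form a candidate. Let $M_{g,k}$ be its result in our chosen
  round. Otherwise let $M_{g,k}\defeq\tilde M$. Put
  $\gamma_{g,k}\defeq\Phi-\Phi_{M_{g,k}}\geq0$. No candidate in this round has a
  ratio above $\theta$, so for every outcome of the draws,
  \begin{equation}
    \label{eq:density}
    \sum_{|u|<m-a}p(u)\,\gamma_{g,k}(u\inv h)\leq\theta\,|R_{g,k}| .
  \end{equation}

  When the path meets $P_k$ in $A_G$, let $S_k$ be its state in $A$, and let
  $Z_k$ be its center in $A_G$ with respect to $h_G$. Let $\EE_k$ be the event
  that the path visits $R_{G,k}$. Outside $\EE_k$, it meets $P_k$ and $P_{k+1}$
  at the same state, so $Z_k=Z_{k+1}$. Apply \eqref{eq:good} at level $j-1$ to
  the cuts $P_k\leq P_{k+1}$, sum over $0\leq k<b$, and average over $G$ and the
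  draws. This gives
  \begin{equation}
    \label{eq:children}
    \E\Phi(Z_0)-\E\Phi(Z_b)\leq
    \sum_{k<b}\E[\gamma_{G,k}(Z_k);\EE_k]
    +(\rho+b\kappa)\,\E v_G(P_b)+bz\,\E\Psi_{\tilde M}(h_G).
  \end{equation}

  \medskip\noindent\textit{Step 3: comparison with the original centers.}
  By convexity and \eqref{eq:ref}, $\E\|h_G-e_G\|^2\leq v$. Let $y$ be the
  string read between $G$ and $P_k$. Then $y\inv e_G=e_{S_k}$, so $Z_k-e_{S_k}$
  is a conditional mean of $y\inv(h_G-e_G)$. Therefore
  \begin{equation}
    \label{eq:Z}
    \E\|Z_k-e_{S_k}\|^2\leq v\qquad(0\leq k\leq b).
  \end{equation}
  Given $G$, the function $h_G$ has mean $c_G$ and is independent of the later
  letters. Hence $\E[Z_0\mid S_0]=c_{C_{i-1}}$ and $\E[Z_b\mid S_b]=c_{C_i}$.
  A variance is at most the second moment about any point, so
  Lemma~\ref{lem:gain}(ii) and \eqref{eq:Z} yield
  \begin{equation}
    \label{eq:ends}
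    \E\Phi(c_{C_{i-1}})-\E\Phi(c_{C_i})\leq\E\Phi(Z_0)-\E\Phi(Z_b)+2v .
  \end{equation}

  Next let $\Pi$ be the projection for the cut $P_b$ of $A_g$. Since
  $\E h_g=c_g$,
  \begin{equation*}
    \E v_g(P_b)=\E\|h_g-\Pi h_g\|^2\leq\|c_g-\Pi c_g\|^2+\E\|h_g-c_g\|^2 .
  \end{equation*}
  For $u$ leading to $g$, the function $u\inv\Pi_{C_i}h$ is in the range of
  $\Pi$, because a sink of $A_g$ determines a state of $C_i$. Averaged over $G$,
  the first term is thus at most $\|\Pi_{C_{i-1}}h-\Pi_{C_i}h\|^2$. The second
  averages to $v(C_{i-1})/r_j$. By \eqref{eq:pyth},
  \begin{equation}
    \label{eq:var}
    \E v_G(P_b)\leq v(C_i)-v(C_{i-1})+v/r_j .
  \end{equation}

  Finally, let $u$ be the string that the random path reads before $G$. By
  \eqref{eq:ref} and \eqref{eq:Z}, $\E\|h_G-u\inv h\|^2\leq4v$. Apply
  Lemma~\ref{lem:gain}(i) to $y\inv h_G$ and $(uy)\inv h$, and sum over $y$ with
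  weights $p(y)$. There are at most $m$ lengths of $y$, and each string arises
  as $uy$ in at most one way. Hence
  \begin{equation}
    \label{eq:psi}
    \E\Psi_{\tilde M}(h_G)\leq2\Psi+8mv .
  \end{equation}

  \medskip\noindent\textit{Step 4: gains are shared between guides.}
  We claim that, for $0\leq k<b$,
  \begin{equation}
    \label{eq:share}
    \E[\gamma_{G,k}(Z_k);\EE_k]\leq4mb\beta\theta|R_i|+12v .
  \end{equation}
  The idea is that when a path enters phase $k$, its guide supplies at most a
  $\beta^{-k}$ fraction of the visitors to its state. The other visitors benefit
  from the same improvement, which cancels the factor $\beta^k$ in
  \eqref{eq:size}.

  Let $X$ be the prefix-free set of strings that take the path from the root of
  $A$ to its first state in $R_{G,k}$. For strings $u$ with $s(u)\in R_i$, and
  for states $s\in R_i$, define
  \begin{equation*}
    \omega(u)\defeq p(u)\big(\one\{u\in X\}+1/m\big),\qquad
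    \omega(s)\defeq\sum_{u:\,s(u)=s}\omega(u).
  \end{equation*}
  On the event that $\EE_k$ holds and $S_k=s$, use fresh randomness to draw a
  string $U$ leading to $s$, with probabilities $\omega(u)/\omega(s)$. Since
  $\Pr[\EE_k,S_k=s]\leq\omega(s)$,
  \begin{equation*}
    \E\big[\|U\inv h-e_{S_k}\|^2;\EE_k\big]
    \leq\sum_u\omega(u)\|u\inv h-e_{s(u)}\|^2\leq2v .
  \end{equation*}
  The last step applies \eqref{eq:ref} once to $X$, and once to each of at most
  $m$ lengths. Together with \eqref{eq:Z}, this gives
  $\E[\|Z_k-U\inv h\|^2;\EE_k]\leq6v$.

  A path with guide $g$ can enter phase $k$ at $s$ only if $\rk_g(s)=k$, and
  then $q_g(s)\leq\beta^{-k}$. So
  \begin{equation*}
    \Pr[\EE_k,\,G=g,\,S_k=s]\leq\beta^{-k}\Pr[\text{the path visits }s]
    \leq m\beta^{-k}\omega(s).
  \end{equation*}
  It follows that
  $\Pr[\EE_k,G=g,U=u]\leq m\beta^{-k}\omega(u)\leq2m\beta^{-k}p(u)$. The path
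  and $U$ are independent of the functions $h_g$. By \eqref{eq:density} and
  \eqref{eq:size},
  \begin{equation*}
    \E[\gamma_{G,k}(U\inv h);\EE_k]
    \leq2m\beta^{-k}\theta\sum_g|R_{g,k}|\leq2mb\beta\theta|R_i| .
  \end{equation*}
  Lemma~\ref{lem:gain}(i), applied to $Z_k$ and $U\inv h$, now gives
  \eqref{eq:share}.

  \medskip\noindent\textit{Step 5: summation.}
  Substitute \eqref{eq:var}, \eqref{eq:psi} and \eqref{eq:share} into
  \eqref{eq:children}, and use \eqref{eq:ends} and $z\leq1/m$. We obtain
  \begin{equation*}
    \begin{aligned}
    \E\Phi(c_{C_{i-1}})-\E\Phi(c_{C_i})\leq{}
    &(\rho+b\kappa)\big(v(C_i)-v(C_{i-1})+v/r_j\big)\\
    &+(20b+2)v+2bz\Psi+4mb^2\beta\theta|R_i| .
    \end{aligned}
  \end{equation*}
  Sum over $1\leq i\leq B_j$. By \eqref{eq:theta}, the last terms total at most
  $4mb^2\beta\Psi/\Lambda=\zeta\Psi\leq z\Psi$. Since $20b+2\leq21b$, the lemma
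  follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
  \textit{Error.} Let $\kappa\defeq42b^2$. For $0\leq j\leq J$, level $j$ is
  $(jb\kappa,\ \kappa,\ (3b^2)^j\zeta)$-good. This follows by induction from
  Lemmas~\ref{lem:base} and~\ref{lem:step}, because
  $jb\kappa\cdot b/r+21b^2\leq\kappa$. One more application of
  Lemma~\ref{lem:step} shows that level $J+1$ is good with parameters
  $(O(Jb^3),\ O(J^2b^5),\ m^{-2})$.

  A DFA with at most $n$ states unrolls into a program of depth $m$ with at most
  $n+2$ states at each time. The program simulates the DFA, records its answer
  at the first $\$$, and outputs $-1$ if there is no $\$$. It disagrees with $f$
  with probability at most the error of the DFA. The functions computed from its
  states, together with both constants at time $m$, form a family. This is how
  we obtain $M^0$. The DFA from Proposition~\ref{prop:proper} has error
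  $O(m\eta)$. Applying \eqref{eq:two} to the derivatives of each length, we get
  $\Psi_{M^0}(2f)=O(m^2\eta)$.

  Now apply \eqref{eq:good} to the unrolled $A^*$, with $h=2f$, with $C$ the
  root, and with $D$ the states at time $m$. We have $|R(C,D)|\leq N_0$. Also
  $\Phi_{M^0}(c_D)=0$, because $\conv M^0_m=I_m$. The output $w^*$ of this
  program lies in the range of $\Pi_D$, so $v(D)\leq\|2f-2w^*\|^2\leq16\eta$.
  The final family $M$ therefore satisfies
  \begin{equation}
    \label{eq:final}
    \Phi_M(2f)\leq O(J^2b^5)\,\eta .
  \end{equation}
  Since $n$ is unknown, we try the values $1,2,\ldots$ in its place until
  \eqref{eq:final} holds. This happens at $n$ or earlier.

  \medskip\noindent\textit{Conversion to a DFA.}
  Let $w$ be the projection of $2f$ onto $\conv M_0$. Choose a start state in
  $M_0$ at random with mean $w$. Independently, for each $t<m$, $w'\in M_t$ and
  $\sigma\in\Gamma$, choose a successor in $M_{t+1}$ with mean $\sigma\inv w'$.
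  A run uses each choice at most once, so the expected output on $x$ is $w(x)$.
  By \eqref{eq:two}, the expected probability of disagreeing with $f$ is
  $\E|f-w|/2\leq\Phi_M(2f)/4$. The method of conditional expectations finds a
  deterministic choice that is at least as good.

  Keep only the transitions on $\Sigma$, and let the states at time $m$ loop.
  Label each state by the $\pi$-weighted majority of $L$ over the strings of
  length less than $m$ that reach it. The letters after the first $\$$ are
  independent of those before it, so the program's output was a randomized label
  depending only on the state in which that $\$$ was read. The majority label
  does no worse. Strings of length at least $m$ add at most $\eta$ to the error.

  \medskip\noindent\textit{Size.}
  The budgets chosen in one call sum to at most $\Lambda N+bN\leq2\Lambda N$. By
  induction, a call at level $j$ adds at most $(2\Lambda)^jN$ elements. Since
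  $b^J\leq bm\leq m^2$, we have $1/\zeta=m^{O(1)}$ and
  $\Lambda\leq n^{1/b}m^{O(1)}$. The number of states is thus at most
  \begin{equation*}
    (n+2)(m+1)+(2\Lambda)^{J+1}N_0\leq n^{1+(J+1)/b}m^{O(J)} .
  \end{equation*}

  \medskip\noindent\textit{Time.}
  A call at level $j\geq1$ has at most $\Lambda N$ rounds, each with at most
  $m|\Gamma|^{r_j(\ell_j-1)+\ell_{j-1}}$ candidates. Below the top level,
  $N\leq|\Gamma|^{\ell_j}$ and $r_j(\ell_j-1)\leq m/b^{J-j}$. At the top level,
  $r_j(\ell_j-1)\leq m$. Summing the exponents, the total number of calls is at
  most $N_0(\Lambda m)^{J+1}|\Gamma|^{O(m)}$. This is $|\Gamma|^{O(m)}$, for
  three reasons: $J+1\leq2b$; $m^{O(J)}=2^{O(m)}$; and $n\leq|\Gamma|^{O(m)}$,
  as the prefix tree of depth $m$ has error at most $\eta$.

  All functions are stored as tables with at most $|\Gamma|^m$ entries, and
  distances and projections are computed by convex quadratic programming. Every
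  argument $h$ has values in $[-2,2]$, with denominators dividing $r^J$. At
  level $0$ it suffices to round the convex weights to multiples of one fixed
  number $2^{-O(m\log|\Gamma|)}$, keeping their sum equal to one. The entries of
  the elements of $M$ then have $O(m^2\log|\Gamma|)$ bits. Each call therefore
  does $|\Gamma|^{O(m)}$ work outside its recursive calls.
\end{proof}

\section{Proof of Proposition~\ref{prop:hard}}
\label{app:hard}
For a regular graph on a vertex set $V$, let $P$ be its random-walk operator,
and let $\mu$ be the uniform measure on $V$. Inner products are taken with
respect to $\mu$. We use~\cite[Theorem 3.5]{rst}, in the form for regular graphs
given in~\cite[Conjecture 2.19]{apw}. Under the Small-Set Expansion Hypothesis,
for every positive integer $q$ and all small $\varepsilon,\xi>0$, it is
$\mathsf{NP}$-hard to distinguish the following cases.
\begin{itemize}
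\item \textit{Yes:} some $S\subseteq V$ has $\mu(S)=1/q$ and
  $\langle\one_{V\setminus S},P\one_S\rangle\leq2\varepsilon/q$.
\item \textit{No:} every $S\subseteq V$ has
  $\langle\one_S,P\one_S\rangle\leq\mu(S)^{1+\varepsilon/4}+\xi$.
\end{itemize}
In place of $\mu(S)^{1+\varepsilon/4}$, the cited statement has the noise
stability of a Gaussian half-line of measure $\mu(S)$ at correlation
$1-\varepsilon/2$. By hypercontractivity, this is at most
$\mu(S)^{2/(2-\varepsilon/2)}\leq\mu(S)^{1+\varepsilon/4}$.

Fix a large integer $T$, and take $\varepsilon=1/T$, $q=2^{30T}$ and
$\xi=q^{-3}$. We may assume that $q$ divides $|V|$ and that $|V|\geq3q$. Let
$v_0,\ldots,v_T$ be a random walk with uniform start.

\begin{lemma}
  \label{lem:hit}
  In the No case, suppose that $U_0,\ldots,U_T\subseteq V$ satisfy
  $\sum_i\mu(U_i)=T/q$. Then $v_i\in U_i$ for some $i$ with probability at least
  $T/(7q)$.
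\end{lemma}
\begin{proof}
  If $\mu(S\cup S')\leq2^{-20T}$, then the No condition for $S\cup S'$ gives
  \begin{equation*}
    \langle\one_S,P\one_{S'}\rangle\leq
    \min\Big\{\mu(S),\ \mu(S'),\ \frac{\mu(S)+\mu(S')}{25}+\xi\Big\}.
  \end{equation*}
  Let $\phi,\psi:V\to[0,1]$ have joint support of measure at most $2^{-20T}$.
  Take $S=\{\psi>s\}$ and $S'=\{\phi>t\}$, and integrate over $s,t\in[0,1]$. Use
  the first bound where $t\leq s/5$, the second where $s\leq t/5$, and the third
  elsewhere. Since $\int_0^1t\,\mu\{\phi>t\}\,dt=\|\phi\|^2/2$, we obtain
  \begin{equation}
    \label{eq:bilinear}
    \langle\psi,P\phi\rangle\leq(\|\phi\|^2+\|\psi\|^2)/5+\xi .
  \end{equation}

  Write $\mu_i\defeq\mu(U_i)$. Fix $i$, and let $\phi_0\defeq\one_{U_i}$ and
  $\phi_{l+1}\defeq\max\{P\phi_l-T^{-2},0\}$. Then
  $P^l\one_{U_i}\leq\phi_l+l/T^2$. Each $\phi_l$ has mean at most $T/q$. By
  Markov's inequality, each has support of measure at most
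  $T^3/q\leq2^{-20T}/2$. Now
  $\|\phi_{l+1}\|^2\leq\langle\phi_{l+1},P\phi_l\rangle$, so
  \eqref{eq:bilinear} gives $\|\phi_{l+1}\|^2\leq\|\phi_l\|^2/4+5\xi/4$. Hence
  $\|\phi_l\|^2\leq4^{-l}\mu_i+2\xi$, and
  \begin{equation*}
    \Pr[v_i\in U_i,\ v_{i+l}\in U_{i+l}]
    \leq2^{-l}\sqrt{\mu_i\mu_{i+l}}+\sqrt{2\xi}+l\mu_{i+l}/T^2 .
  \end{equation*}
  Summed over $0\leq i<i+l\leq T$, each of the three terms contributes at most
  $T/q$. So the number $Y$ of indices with $v_i\in U_i$ has $\E Y=T/q$ and
  $\E Y^2\leq7T/q$. The lemma follows from $\Pr[Y>0]\geq(\E Y)^2/\E Y^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
  By K\H{o}nig's theorem, $P$ is the uniform average of a list $\mathcal{P}$ of
  permutations of $V$, whose length is the degree. Identify $V$ with a set of
  nonzero vectors in $\mathbb{F}_2^\nu$, where $\nu=\lceil\log_2(|V|+1)\rceil$.
  Let $\Sigma\defeq V\times\mathcal{P}\times\mathbb{F}_2^\nu$.

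  The language $L$ contains only strings of length $T+2$. The first letter
  supplies a vertex $v_0$. The next $T$ letters supply permutations, which move
  it to $v_1,\ldots,v_T$. The last letter supplies a vector $\alpha$, and the
  string is in $L$ if $\alpha\cdot v_T=1$. This language has a DFA whose states
  are the pairs $(i,v_i)$, along with a start state, an accepting state and a
  dead state. Set
  \begin{equation*}
    w\defeq\pi(\Sigma^{T+2}),\qquad\eta\defeq3w/q,\qquad
    k\defeq(T+1)(1-1/q)|V|+3 .
  \end{equation*}
  Then $\eta$ depends only on $T$ and $\lambda$, and $\ln(1/\eta)=\Theta(T)$.

  In the Yes case, merge every $(i,v)$ with $v\in S$ into the dead state. This
  leaves $k$ states. The walk visits $S$ with probability at most
  $(1+2\varepsilon T)/q=3/q$, so the error is at most $\eta$.

  In the No case, let $A$ be any DFA with at most $k$ states, and let $L_{i,v}$
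  be the language accepted from $(i,v)$ in the DFA for $L$. It contains half of
  the strings of length $T+1-i$, and nothing else. Say that a state of $A$
  \textit{represents} $(i,v)$ if, for every $l\leq T+1-i$, its language differs
  from $L_{i,v}$ on less than a quarter of $\Sigma^l$. Consider distinct pairs
  $(i,v)$ and $(i',v')$ with $i\leq i'$. Their languages differ on half of the
  strings of length $T+1-i'$; for $i=i'$, this holds because permutations keep
  distinct vertices distinct. So no state represents two pairs.

  At least $(T+1)|V|/q-3\geq T|V|/q$ pairs are therefore unrepresented. Choose
  exactly $T|V|/q$ of them. By Lemma~\ref{lem:hit}, the walk meets a chosen pair
  with probability at least $T/(7q)$. Let $u$ be a string that ends at its first
  chosen pair. Then $A$ mislabels at least a quarter of the extensions of $u$ to
  some total length at most $T+2$. Since $\pi(\Sigma^l)$ decreases with $l$,
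  these mistakes have mass at least $|\Sigma|^{-|u|}w/4$. The strings $u$ form a
  prefix-free set, so
  \begin{equation*}
    d(A,L)\geq\frac w4\cdot\frac{T}{7q}=\frac{T\eta}{84}
    =\Omega(\eta\ln(1/\eta)).\qedhere
  \end{equation*}
\end{proof}
\end{document}
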